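# Iteration Lower Bounds for Label-Free Newton Methods with Full Access to the Jacobian of a Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how few iterations a Newton-type method can take on a monotone linear complementarity problem when it may use every entry of the Jacobian. We count rounds of computation. A round may contain any number of matrix products, inversions, entrywise nonlinear operations and symmetric aggregations, on arrays with a fixed number of indices. The operations must be label-free, that is, they must apply the same rule to every coordinate. We show that, for symmetric positive definite problems of dimension at most $n$ and condition number at most $\kappa$, constant relative accuracy requires $\min\{\sqrt\kappa,n^{1/3}\}$ rounds in the worst case, up to factors polylogarithmic in $n$. In high dimension, the dependence on $\kappa$ is optimal up to such factors. The same construction gives linear programs with coefficients of $O(\log n)$ bits for which about $n^{1/3}$ rounds are needed to find a feasible point with less than twice the optimal value.

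## 1. Introduction

Given $F:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

When $F(x)=Mx+q$, we call it LCP$(M,q)$. By means of the function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [10], the problem becomes the equation $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$. De Luca, Facchinei and Kanzow [6] solved this equation by a semismooth Newton method with a gradient safeguard. For monotone $F$, Yamashita and Fukushima [23] removed the safeguard. They chose diagonal matrices $D_a,D_b$ so that

$$(D_a+D_bF'(x))\,d=-\Phi(x) \tag{1}$$

is uniquely solvable and gives a descent direction whenever $x$ is not a solution. They proved that all accumulation points are solutions and that convergence to a BD-regular solution is superlinear.

Such results do not say how long it takes to reach the region of fast convergence. Moreover, the designer of a method has much freedom in (1). Since $F'(x)$ is known, the modification could depend on its entries, on its inverse, or on the solutions of many other linear systems. Could some rule of this kind solve every monotone LCP with a polynomially bounded condition number in a polylogarithmic number of iterations?

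The known general upper bounds are polynomial. Interior point methods need $O(\sqrt n)$ iterations to halve the complementarity gap [16]. Recent progress for sufficient matrices [18] leaves this bound unchanged in the monotone case. For a symmetric positive definite matrix with condition number $\kappa$, accelerated gradient methods [20] and splitting methods need about $\sqrt\kappa$ iterations per digit.

The known lower bounds do not answer the question. Some concern particular families of algorithms, such as long-step primal-dual methods [22], methods following the path of a self-concordant barrier [1], or a globalized Newton-min method [9]. Others concern algorithms that see the matrix only through matrix-vector products [7, 8, 20], and do not apply to a method that can read or invert it. Mulmuley's bound [19] for a restricted parallel model concerns exact solutions of instances with coefficients of polynomial bit length.

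In this paper, we give a negative answer for all rules built from linear algebra, entrywise functions and symmetric aggregations, provided they treat all coordinates alike and use polylogarithmically many rounds of these operations per iteration. No descent property, merit function or neighborhood of a path is assumed. Suppose that arrays have at most $w\ge3$ indices, $\kappa\ge4$ and $\varepsilon\le1/4$. Theorem 4.2 shows that relative accuracy $\varepsilon$ requires, in the worst case,

$$c\,\min\left\{\frac{\sqrt\kappa\,\log(1/\varepsilon)}{\log^3n},\ \frac{(n/w)^{1/3}}{\log^4 n}\right\}-1$$

rounds, where $c>0$ is an absolute constant. The hard problems are affine and strongly monotone and have nondegenerate solutions. They therefore meet all the regularity assumptions of [23]. Section 5 gives a corresponding result for linear programming. Rules that use the numbering of the coordinates, or a separate random number for each coordinate, are not covered.

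Our proof borrows from finite model theory. Hiding information in parity constraints goes back to Cai, Fürer and Immerman [5], and the bijection in Lemma 4.2 is that of Hella's game [15]. Layered parity systems with expansion were used in [3, 14] to bound the number of Weisfeiler–Leman refinements from below. Consistency with short parity derivations is an idea from proof complexity [13, 21]. Connections between refinement, tensor operations and matrix algebras appear in [12, 17]. Linear programs can be solved in polynomial time without breaking symmetry [2].

The new ingredient is a way to place a deep parity system inside a well-conditioned monotone problem. A direct simulation of a circuit may amplify errors by a constant factor at every gate, which makes the condition number exponential in the depth. We instead let the absolute value function compute $Q-1$ parities at once in a Walsh basis. This loses only a fraction $2/Q$ of the signal, so about $Q$ layers can be joined without amplification.

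Our notation is as follows. The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is the vector of ones. The operations $|u|$, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$ act componentwise. We write $[n]=\{1,\dots,n\}$, and $D_a$ for the diagonal matrix with diagonal $a$. Logarithms are natural unless a base is shown.

## 2. Preliminaries

We first describe the model of computation. Fix an integer $w\ge3$. An *array* is a function $X:[n]^w\to R$. A matrix is identified with an array that depends only on its first two indices. A vector is identified with an array that depends only on its first index, and hence with a matrix whose columns are equal.

**Definition 2.1** *A set of arrays is closed if it is stable under the following operations.*

**(a)** *Entrywise maps: $X_1,\dots,X_p\mapsto\psi(X_1,\dots,X_p)$, for any $p$ and any function $\psi:R^p\to R$.*

**(b)** *Reindexing: $X\mapsto X(i_{\pi(1)},\dots,i_{\pi(w)})$, for any map $\pi:[w]\to[w]$.*

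*Given $(M,q)$, let $\mathcal A_0$ be the smallest closed set containing $I$, $M$ and $q$. Let $\mathcal A_{k+1}$ be the smallest closed set containing $\mathcal A_k$ and the following arrays.*

**(c)** *All aggregations $\psi\big(X(i_1,\dots,i_{w-1},1),\dots,X(i_1,\dots,i_{w-1},n)\big)$, where $X\in\mathcal A_k$ and $\psi:R^n\to R$ is any symmetric function.*

**(d)** *All linear combinations of products, of any length, of matrices in $\mathcal A_k$.*

*An element of $\mathcal A_k$ is said to be computable in $k$ label-free rounds, or to have depth $k$.*

This definition plays the role that the linear span assumption plays for gradient methods [20]. The functions and coefficients may be chosen with complete knowledge of the problem and its solution. Thus step sizes, regularization parameters and decisions to switch between directions cost nothing, however they are obtained.

**Proposition 2.1** **(a)** *Let $G$ be a nonsingular matrix made of $n\times n$ blocks of depth $k$. Then the blocks of $G^{-1}$, and their products with matrices and vectors of depth $k$, have depth $k+1$.*

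**(b)** *Let $F(x)=Mx+q$, $x^0=0$ and $x^{k+1}=x^k+t_kd^k$. Suppose that $d^k$ is the unique solution of (1) at $x^k$, with $(a_i,b_i)=\psi_k(x_i^k,F_i(x^k))$. Then $x^k$ has depth $k$, for any numbers $t_k$ and any functions $\psi_k$.*

**Proof.** By the Cayley–Hamilton theorem, $G^{-1}$ is a polynomial in $G$. This gives (a). For (b), suppose that $x^k$ and $F(x^k)$ have depth $k$. Then so do $\Phi(x^k)$ and $D_a+D_bM$. By (a), $d^k$ and $Md^k$ have depth $k+1$. Hence so do $x^{k+1}$ and $F(x^{k+1})$. □

Part (b) covers Algorithm 1 of [23] when its free choices are made by a common rule for all indices. Algorithm 2, with the auxiliary vector used in the experiments of [23], takes two rounds per iteration. Starting from another multiple of $\mathbf 1$ adds at most one round.

In the same way, a bounded number of rounds suffices for a usual Levenberg–Marquardt, smoothing Newton, primal-dual active set or predictor-corrector interior point iteration. The model also permits pseudoinverses, spectral functions of symmetric matrices, exact leverage scores and nondiagonal modifications of the Jacobian.

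Next we recall the modulus reformulation of van Bokhoven [4]. For $\kappa>1$, put

$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Let $\mathcal S_\kappa$ be the class of symmetric matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Every symmetric positive definite matrix with condition number at most $\kappa$ has a positive multiple in $\mathcal S_\kappa$. For $M\in\mathcal S_\kappa$, let $x^*$ be the unique solution of LCP$(M,q)$, and write

$$y^*=Mx^*+q,\qquad u^*=x^*-y^* .$$

We measure errors relative to $\|u^*\|$. Since $\|u^*\|^2=\|x^*\|^2+\|y^*\|^2$, our lower bounds also hold relative to $\|x^*\|$.

**Proposition 2.2** *Let $M\in\mathcal S_\kappa$ and $W=(I-M)(I+M)^{-1}$.*

**(a)** *The equation $y=Mx+q$ is equivalent to*

$$x-y=W(x+y)-(I+W)q. \tag{2}$$

*Hence $u^*$ is the unique solution of $u=W|u|-(I+W)q$, and $x^*=u^*_+$.*

**(b)** *For each $k$, there is a vector $x$ of depth $k$ with $\|x-x^*\|\le\gamma^k\|u^*\|$.*

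**Proof.** We have $(I+W)M=I-W$, so multiplying $y-q=Mx$ by the nonsingular matrix $I+W$ gives (2). The vectors $x,y$ are nonnegative and complementary exactly when $x+y=|x-y|$. Since $\|W\|\le\gamma$, the map $u\mapsto W|u|-(I+W)q$ is a contraction with constant $\gamma$. This proves (a). For (b), apply this map $k$ times to $u=0$ and take the positive part. □

## 3. A family of monotone problems

In this section, we construct the hard problems. For integers $r\ge8$ and $w\ge3$, set

$$Q=2^r,\quad T=Q/8,\quad h=16r(r+2),\quad K=2^{43}hw(2Q-1),\quad n=2QKT. \tag{3}$$

Thus $n=\Theta(wr^2Q^3)$. We have not tried to make the constants small.

Let $\mathbb F$ be the field with $2Q$ elements and let $\mathrm{tr}:\mathbb F\to\mathbb F_2$ be its trace. Recall that $(\alpha,z)\mapsto\mathrm{tr}(\alpha z)$ is a nondegenerate bilinear form over $\mathbb F_2$. Fix $\omega$ with $\mathrm{tr}\,\omega=1$, and put

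$$\Lambda_0=\{\alpha\ne0\mid \mathrm{tr}\,\alpha=0\},\qquad \Lambda_1=\omega+\Lambda_0 .$$

These are disjoint sets of $Q-1$ nonzero elements each.

We form a graph with layers $L_0,\dots,L_{T-1}$. Each layer has $K$ vertices, which we call *blocks*. Every block has a type $\lambda\in\mathbb F\setminus\{0\}$, and each type occurs $K/(2Q-1)$ times in each layer. A block of type $\lambda$ has the *output labels* $\lambda\Lambda_0$ and the *input labels* $\lambda\Lambda_1$.

In any layer, each $\alpha\ne0$ is an output label of $(Q-1)K/(2Q-1)$ blocks and an input label of equally many. For each $t\le T-2$ and each $\alpha\neq0$, choose a perfect matching between the blocks of $L_t$ with output label $\alpha$ and the blocks of $L_{t+1}$ with input label $\alpha$. A matched pair gives an edge $(B,C,\alpha)$, whose *lower end* is $B\in L_t$. Parallel edges are allowed. Note that the edges at any one block have distinct nonzero labels. The matchings will be fixed in Lemma 3.1.

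The $n$ coordinates are the pairs $(B,z)$, where $B$ is a block and $z\in\mathbb F$. Let $\chi_{B,\alpha}\in R^n$ vanish outside $B$ and satisfy

$$\chi_{B,\alpha}(B,z)=(2Q)^{-1/2}(-1)^{\mathrm{tr}(\alpha z)} .$$

As $B$ and $\alpha\in\mathbb F$ vary, these vectors form an orthonormal basis. Define

$$J=\sum_{\text{edges }(B,C,\alpha)}\left(\chi_{B,\alpha}\chi_{C,\alpha}^T+\chi_{C,\alpha}\chi_{B,\alpha}^T\right). \tag{4}$$

The matrix $J$ exchanges matched basis vectors and annihilates the others, so its eigenvalues are $-1,0,1$. Given $\kappa>1$, let $W=\gamma J$ and

$$M=(I-W)(I+W)^{-1}=I-\frac{2\gamma}{1-\gamma^2}J+\frac{2\gamma^2}{1-\gamma^2}J^2. \tag{5}$$

The eigenvalues of $M$ are $\kappa^{-1/2}$, $1$ and $\kappa^{1/2}$, and $W$ is the matrix of Proposition 2.2. Finally, put

$$f^t=\sqrt{2/Q}\sum_{B\in L_t}\ \sum_{\alpha\text{ input of }B}\chi_{B,\alpha},\qquad g^t=\sqrt{2/Q}\sum_{B\in L_t}\ \sum_{\alpha\text{ output of }B}\chi_{B,\alpha},$$

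and take

$$q=-f^0. \tag{6}$$

Let $\mathbf 1^t$ be the indicator vector of the coordinates in $L_t$, and let $\eta=2(Q-1)/Q^2$. The vectors $f^t$ are mutually orthogonal and satisfy $\|f^t\|^2=\eta KQ$. They are also orthogonal to all the vectors $g^{t'}$. Moreover, $f^t$ is orthogonal to every vector that is constant on each block of $L_t$.

**Proposition 3.1** **(a)** *We have $Jg^t=f^{t+1}$ and $Jf^{t+1}=g^t$ for $t\le T-2$. Also $Jg^{T-1}=Jf^0=0$, and $J\mathbf 1^t=0$ for all $t$.*

**(b)** *We have $|f^t|=(1-2/Q)g^t+\eta\mathbf 1^t$.*

**(c)** *With $\rho=\gamma(1-2/Q)$, we have $u^*=\sum_{t=0}^{T-1}\rho^tf^t$. The solution $x^*$ is nondegenerate.*

**Proof.** Part (a) follows from (4), because the matchings are perfect.

The kernel of the trace has $Q$ elements, and its annihilator is $\{0,1\}$. Hence, on a block $B\in L_t$ of type $\lambda$,

$$g^t(B,z)=\begin{cases}1-1/Q&\text{if }\lambda z\in\{0,1\},\\ -1/Q&\text{otherwise,}\end{cases}\qquad f^t(B,z)=(-1)^{\mathrm{tr}(\omega\lambda z)}g^t(B,z).$$

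Checking the two cases gives (b).

By (a) and (b), $W|f^t|=\rho f^{t+1}$ for $t\le T-2$, while $W|f^{T-1}|=0$ and $Wq=0$. The vectors $f^t$ have disjoint supports, so $u=\sum_t\rho^tf^t$ satisfies $u=W|u|+f^0$. Proposition 2.2 shows that $u=u^*$. No component of $u^*$ vanishes, so $x^*+y^*>0$. □

It remains to choose the matchings. For a set $E$ of edges, let $\partial_BE\in\mathbb F$ be the sum of the labels of the edges of $E$ at $B$. Define the *boundary* of $E$ by

$$\mathrm{bd}\,E=\{B\mid\partial_BE\ne0\}.$$

The map $\partial_B$ is additive under symmetric differences of edge sets. Since every edge has two ends,

$$\sum_B\partial_BE=0. \tag{7}$$

**Lemma 3.1** *The matchings can be chosen so that every connected edge set $E$ with $|E|\le hw$ satisfies*

$$|E|\le4r\,(|\mathrm{bd}\,E|+1). \tag{8}$$

**Proof.** Choose the matchings independently and uniformly at random. Suppose that a connected set with $m\le hw$ edges, $\nu$ blocks and $b$ boundary blocks violates (8). Then $m>4r(b+1)$, so $m\ge33$ and $b\le m/6$. Each of its blocks outside the boundary meets at least three of its edges, because the labels there are distinct and nonzero. Hence

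$$\nu\le b+2m/3\le5m/6 .$$

For such $m,\nu,b$, we count the candidate edge sets after numbering their blocks and edges. There are at most $\nu^{2m}$ ways to specify the numbers of the lower and upper ends of all edges. By connectedness, the layer of the first block determines all other layers, so there are at most $TK^\nu$ choices of blocks. There are at most $2^\nu$ choices of the boundary.

To count the labels, fix a spanning forest with one tree rooted at each boundary block. If $b=0$, take a single rooted spanning tree. The equations $\partial_BE=0$ at the other blocks determine the labels on the forest from the remaining labels, starting at the leaves. So there are at most $(2Q)^{m-\nu+b+1}$ choices of labels. Every set has been counted $\nu!\,m!$ times.

Each matching has at least $K/3$ pairs, and $m\le K/12$. Thus $m$ prescribed edges are all present with probability at most $(4/K)^m$. Since $j!\ge(j/e)^j$ and $\nu\le m$, we have $\nu^{2m}/(\nu!\,m!)\le e^{2m}m^{m-\nu}$. The expected number of violating sets with parameters $m,\nu,b$ is therefore at most

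$$T(2Q)^{b+1}\,(8e^2)^m\left(\frac{2Qm}{K}\right)^{m-\nu}.$$

Here $T(2Q)^{b+1}\le2^{2r(b+1)}\le2^{m/2}$ and $8e^2<2^6$. Also $2Qm/K\le2^{-42}$ and $m-\nu\ge m/6$. So the expectation is at most $2^{-m/2}$. Summing over all parameters gives at most $\sum_{m\ge33}m^22^{-m/2}<1$. Hence some choice of matchings has no violating set. □

From now on, the matchings are those of Lemma 3.1.

## 4. Lower bound on the number of rounds

In this section, we show that a vector of small depth must be constant on each block far from $L_0$. The idea is to shift the coordinates inside a few blocks, by $(B,z)\mapsto(B,z+s_B)$, in a way that no short computation can detect.

Put

$$m_0=16rw,\qquad \Delta=h\lceil2\log_2n\rceil,$$

so that $(r+2)m_0=hw$. For an integer $\ell\ge0$, let $L_{\le\ell}$ be the union of the layers $L_t$ with $t\le\ell$.

**Definition 4.1** **(a)** *Let $S$ be a set of blocks. A map $s:S\to\mathbb F$ is $\ell$-consistent if it vanishes on $S\cap L_{\le\ell}$ and*

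$$\sum_{B\in S}\mathrm{tr}(s_B\,\partial_BE)=0 \tag{9}$$

*for every edge set $E$ with $|E|\le m_0$ and $\mathrm{bd}\,E\subseteq S\cup L_{\le\ell}$.*

**(b)** *An array $X$ is $\ell$-invariant if*

$$X\big((B_1,z_1),\dots,(B_w,z_w)\big)=X\big((B_1,z_1+s_{B_1}),\dots,(B_w,z_w+s_{B_w})\big)$$

*for every tuple of coordinates and every $\ell$-consistent map $s$ on $\{B_1,\dots,B_w\}$.*

A restriction of an $\ell$-consistent map is $\ell$-consistent. An $\ell$-consistent map is also $\ell'$-consistent for $\ell'\le\ell$. Consequently, an $\ell$-invariant array is $\ell'$-invariant for $\ell'\ge\ell$.

The following extension property is the main step.

**Lemma 4.1** *Let $|S|\le w$ and let $s:S\to\mathbb F$ be $(\ell+h)$-consistent. Then, for every block $C$, $s$ has an $\ell$-consistent extension to $S\cup\{C\}$.*

**Proof.** If $C\in S$, there is nothing to prove. If $C\in L_{\le\ell}\setminus S$, take $s_C=0$. In the remaining case, we must solve the equations

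$$\mathrm{tr}(s_C\,\partial_CE)=\sum_{B\in S}\mathrm{tr}(s_B\,\partial_BE),$$

where $E$ ranges over the edge sets with $|E|\le m_0$ and $\mathrm{bd}\,E\subseteq S\cup\{C\}\cup L_{\le\ell}$. This is a linear system over $\mathbb F_2$ in $r+1$ unknowns.

Suppose that it has no solution. Then at most $r+2$ of its equations add up to $0=1$. The symmetric difference $E$ of the corresponding edge sets satisfies

$$|E|\le hw,\qquad \mathrm{bd}\,E\subseteq S\cup L_{\le\ell},\qquad \sum_{B\in S}\mathrm{tr}(s_B\,\partial_BE)=1. \tag{10}$$

There is a $t\in\{\ell,\dots,\ell+h-1\}$ such that at most $w$ edges of $E$ have their lower end in $L_t$. Delete from $E$ all edges whose lower end lies in a layer before $L_t$. Then delete all connected components with empty boundary, and call the result $E'$.

For blocks in layers after $L_t$, we have $\partial_BE'=\partial_BE$. Hence $\mathrm{bd}\,E'$ consists of blocks of $S$ and at most $w$ blocks of $L_t$. Since $s$ vanishes on $S\cap L_{\le t}$, the last equation in (10) holds for $E'$ as well. Every component of $E'$ has a nonempty boundary, so (8) gives

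$$|E'|\le8r\,|\mathrm{bd}\,E'|\le16rw=m_0 .$$

Thus $E'$ contradicts the $(\ell+h)$-consistency of $s$. □

**Lemma 4.2** *For the problem defined by (5) and (6), every array of depth $k$ is $k\Delta$-invariant.*

**Proof.** Entrywise maps preserve $\ell$-invariance. So does reindexing, because consistency passes to restrictions.

We first check that the data are $0$-invariant. This is clear for $I$. It holds for $q$, since $q$ is supported on $L_0$, where the shifts vanish. The matrix $J^2$ is a sum of matrices $\chi_{B,\alpha}\chi_{B,\alpha}^T$. It is therefore block diagonal, and its entry at $((B,z),(B,z'))$ depends only on $B$ and $z+z'$. So $J^2$ is $0$-invariant.

As for $J$, an edge $(B,C,\alpha)$ contributes $(2Q)^{-1}(-1)^{\mathrm{tr}(\alpha(z+z'))}$ to the entry at $((B,z),(C,z'))$. Condition (9) for this single edge gives $\mathrm{tr}(\alpha(s_B+s_C))=0$. Hence $J$ is $0$-invariant, and so is $M$ by (5). This proves the case $k=0$.

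Next, we show that an aggregation of an $\ell$-invariant array $X$ is $(\ell+h)$-invariant. Let $s$ be $(\ell+h)$-consistent on the blocks of $i_1,\dots,i_{w-1}$, and let $i_1',\dots,i_{w-1}'$ be the shifted coordinates. For each block $C$ separately, choose $s_C$ by Lemma 4.1. Then $\pi(C,z)=(C,z+s_C)$ is a permutation of all the coordinates, and

$$X(i_1,\dots,i_{w-1},j)=X(i_1',\dots,i_{w-1}',\pi(j))\qquad\text{for every }j .$$

Any symmetric function therefore takes the same value on the two lists of entries.

In particular, the product of two $\ell$-invariant matrices $X,Y$ is $(\ell+h)$-invariant, since it is obtained by summing $X(i_1,i_w)Y(i_w,i_2)$ over $i_w$. By multiplying in pairs, we see that a product of at most $n^2$ such matrices is $(\ell+\Delta)$-invariant.

Finally, let $V_j$ be the span of the products of at most $j$ matrices in $\mathcal A_k$. These spaces increase with $j$, and they remain constant once two consecutive ones agree. Their dimension is at most $n^2$, so every matrix in Definition 2.1 (d) belongs to $V_{n^2}$. The lemma now follows by induction on $k$. □

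**Lemma 4.3** *An $\ell$-invariant vector is constant on every block $B\in L_\tau$ with $\tau\ge\ell+\Delta$.*

**Proof.** It suffices to show that every map $s:\{B\}\to\mathbb F$ is $\ell$-consistent. If this fails, there is an edge set $E$ with

$$|E|\le m_0,\qquad \mathrm{bd}\,E\subseteq\{B\}\cup L_{\le\ell},\qquad \partial_BE\ne0 .$$

For $\ell\le t<\tau$, consider the edges of $E$ whose lower end is in $L_t$ or a later layer. Let $E_t$ be their connected component containing $B$. Let $c_t$ be the number of edges of $E_t$ with lower end in $L_t$.

We have $B\in\mathrm{bd}\,E_t\subseteq\{B\}\cup L_t$. By (7), a boundary cannot consist of one block, so $c_t\ge1$. It follows from (8) that

$$|E_t|\le4r(c_t+2)\le12rc_t .$$

If $t+1<\tau$, then $E_{t+1}$ is a subset of $E_t$ that omits these $c_t$ edges. Thus $|E_{t+1}|\le(1-\frac1{12r})|E_t|$, and

$$1\le|E_{\tau-1}|\le m_0\exp\left(-\frac{\Delta-1}{12r}\right).$$

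This is impossible, since $m_0<n$ and $\Delta-1\ge12r\log n$. □

We can now prove the lower bound. The same problem is hard for all methods in the model.

**Theorem 4.1** *Let $r\ge8$, $w\ge3$ and $\kappa>1$, and let $(M,q)$ be the problem of Section 3. If $x$ has depth $k$ and $(k+1)\Delta\le Q/16$, then*

$$\|x-x^*\|\ge0.3\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(k+1)\Delta}\|u^*\| .$$

**Proof.** Put $\ell=(k+1)\Delta$, so that $\ell\le T/2$. By Lemmas 4.2 and 4.3, $x$ is constant on each block of $L_t$ for $t\ge\ell$. Hence $(f^t)^Tx=0$ for these $t$. On the other hand, $x^*=\frac12(u^*+|u^*|)$, and Proposition 3.1 gives $(f^t)^Tx^*=\frac12\rho^t\|f^t\|^2$. By Bessel's inequality,

$$\|x-x^*\|^2\ \ge\ \frac{\|f^0\|^2}4\sum_{t=\ell}^{T-1}\rho^{2t}\ \ge\ \frac{\rho^{2\ell}\|f^0\|^2}4\sum_{t=0}^{T/2-1}\rho^{2t}\ \ge\ \frac{\rho^{2\ell}}8\|u^*\|^2 .$$

Moreover, $\rho^\ell\ge\gamma^\ell(1-2\ell/Q)\ge\frac78\gamma^\ell$. Since $7/(8\sqrt8)>0.3$, the theorem follows. □

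To state the result as a complexity bound, let $N_w(n,\kappa,\varepsilon)$ be the least $k$ with the following property: every LCP$(M,q)$ of dimension at most $n$ with $M\in\mathcal S_\kappa$ admits a vector $x$ of depth $k$ such that $\|x-x^*\|\le\varepsilon\|u^*\|$.

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $w\ge3$, $\kappa\ge4$ and $0<\varepsilon\le1/4$,*

$$c\,\min\left\{\frac{\sqrt\kappa\,\log(1/\varepsilon)}{\log^3n},\ \frac{(n/w)^{1/3}}{\log^4n}\right\}-1\ \le\ N_w(n,\kappa,\varepsilon)\ \le\ \left\lceil\frac{\sqrt\kappa}2\log\frac1\varepsilon\right\rceil .$$

**Proof.** For $\kappa\ge4$, we have $2/\sqrt\kappa\le\log(1/\gamma)\le4/\sqrt\kappa$. The upper bound then follows from Proposition 2.2 (b).

For the lower bound, take the largest $r\ge8$ for which the dimension in (3) is at most $n$. If there is no such $r$, then $n/w$ is bounded by an absolute constant, and the claim is trivial for small $c$. Otherwise, with absolute constants $c_1,c_2>0$, we have

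$$Q\ge c_1\frac{(n/w)^{1/3}}{\log^{2/3}n},\qquad\Delta\le c_2\log^3n .$$

Let $k=N_w(n,\kappa,\varepsilon)$. By Theorem 4.1, either $(k+1)\Delta>Q/16$ or

$$(k+1)\Delta\ \ge\ \frac{\log(0.3/\varepsilon)}{\log(1/\gamma)}\ \ge\ \frac{\sqrt\kappa}{32}\log\frac1\varepsilon .$$

In both cases the stated bound holds. □

For example, fix $w$ and take $\kappa=n^{2/3}$. Then relative accuracy $1/4$ requires $\Omega(n^{1/3}/\log^4n)$ rounds. When $\sqrt\kappa\log(1/\varepsilon)\le n^{1/3}$, the two bounds in Theorem 4.2 differ by at most a factor polylogarithmic in $n$. In that range, no method in the model improves by more than such a factor, in the worst case, on the iteration of Proposition 2.2, which factors the single matrix $I+M$.

## 5. Application to linear programming

The construction also applies when complementarity is replaced by a linear objective. Take $\kappa=(Q-1)^2$, so that $\gamma=1-2/Q$, and consider

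$$\min\ \mathbf 1^Tx\qquad\text{subject to}\qquad Mx+q\ge0,\quad x\ge0. \tag{11}$$

The entries of $J$, $J^2$ and $q$ are multiples of $1/(2Q)$ of absolute value at most one. By (5), the data are rational numbers with $O(\log n)$ bits. The condition number of $M$ is at most $n^{2/3}$. Since $M\mathbf 1=\mathbf 1$ and $|q_i|<1$, the point $x=2\cdot\mathbf 1$ is strictly feasible, with all slacks between $1$ and $3$. The optimal value is positive, because $x=0$ is infeasible.

**Theorem 5.1** *Let $x$ be a feasible point of (11) of depth $k$, where $(k+2)\Delta\le Q/16$. Then $\mathbf 1^Tx$ is at least twice the optimal value. Hence, for fixed $w$, a feasible point with less than twice the optimal value requires $\Omega(n^{1/3}/\log^4n)$ label-free rounds.*

**Proof.** Let $y=Mx+q$, $u=x-y$ and $v=x+y$. Then $v\ge|u|$, and $u=Wv+f^0$ by (2). Put $a_t=(f^t)^Tu$. By Proposition 3.1 (a),

$$a_0=\|f^0\|^2=\eta KQ,\qquad a_{t+1}=\gamma\,(g^t)^Tv\quad(t\le T-2).$$

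Since $\gamma=1-2/Q$, Proposition 3.1 (b) yields

$$a_t\le|f^t|^Tv=a_{t+1}+\eta\,(\mathbf 1^t)^Tv. \tag{12}$$

The vector $u$ has depth $k+1$. By Lemmas 4.2 and 4.3, $a_\ell=0$ for $\ell=(k+2)\Delta$. Adding (12) over $t<\ell$ gives $\mathbf 1^Tv\ge KQ$.

The solution $x^*$ of the complementarity problem is feasible for (11). By Proposition 3.1,

$$\mathbf 1^T(x^*+y^*)=\mathbf 1^T|u^*|\le T\cdot2QK\eta\le4KT=KQ/2 .$$

Finally, $M\mathbf 1=\mathbf 1$ and $\mathbf 1^Tq=0$ imply $\mathbf 1^Ty=\mathbf 1^Tx$ and $\mathbf 1^Ty^*=\mathbf 1^Tx^*$. Hence $\mathbf 1^Tx\ge2\,\mathbf 1^Tx^*$, which proves the first assertion. The second follows from (3) and the definition of $\Delta$. □

## 6. Concluding remark

We have shown that complete knowledge of the Jacobian, together with unlimited linear algebra in each round, does not lead to a polylogarithmic number of label-free rounds for polynomially conditioned monotone problems. The obstruction is unrelated to degeneracy or singularity. On the problems of Section 3, the local theory of [23] applies in full, but information about the active set can advance only polylogarithmically many layers per round.

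Two limitations remain. First, our exponent $1/3$ does not match the exponent $1/2$ of interior point methods, and we do not know the true exponent in this model. It arises here because $\Theta(Q)$ layers call for blocks of size $\Theta(Q)$, while Lemma 3.1 uses more than $Q$ blocks per layer.

Second, the proof needs the label-free assumption. It does not cover pivoting or sweeps in a prescribed order, a starting point whose components distinguish the coordinates, or independent random perturbations of the coordinates. Some restriction is to be expected, because a polynomial lower bound for all parallel algorithms of polynomial work on these problems would separate the complexity classes NC and P (see [11] for background).
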